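# Packet-Level Scheduling of Multi-Hop Networks with End-to-End Deadlines: The Price of Decentralization under Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multi-hop wireless network with an arbitrary link interference graph, in which packets have end-to-end deadlines of at most $\tau$ slots. Arrivals are independent and Bernoulli or binomial, and transmissions fail independently. We ask how much timely throughput is lost when each packet is routed using only its own history and a clock. The bandwidth is fixed and the deadlines are not relaxed.

Let $n$ be the total capacity of the links, which is the number of links if there is one channel of unit rate. We show that every timely throughput vector of a centralized controller is attained within a factor $O(\tau^2\log^7(2n\tau))$ by such a packet-level policy, using ideal carrier sensing with priorities. For the total timely throughput over reliable links, the factor is $O(\tau^2\log^2(2n\tau))$.

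Conversely, for every $\eta>0$, every $\tau\ge2$ and every $n$ above a sufficiently large power of $\tau$, there is a reliable network in which every packet-level policy loses a factor $(\tau\log n)^{2-\eta}$, whatever channel access rule it uses. Thus the worst-case price of decentralization is essentially quadratic in the deadline, and only polylogarithmic in the size of the network.

## I. Introduction

A packet of a real-time flow is useful only if it reaches its destination on time. Whether it is worth transmitting therefore depends on the congestion it will meet downstream, and on the packets that its transmission would silence. A good scheduler appears to need the state of the whole network.

Singh, Kumar and Modiano [1] proposed to do without that state. In their architecture the links carry prices, each packet solves its own small dynamic program, and channel access is left to CSMA. Their guarantee is asymptotic: the network is fixed, while the bandwidth and the arrival rates tend to infinity together. In that limit the network state is nearly deterministic, so there is little to be gained from observing it. The question that motivates their work remains open at a fixed bandwidth: *how much is the global state worth?*

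The usual benchmark cannot answer this question. It is the relaxation in which the interference constraints hold only on average. Take $k$ groups of $k$ single-hop links on one channel, and let links in different groups interfere. In each slot, let each link receive a packet of deadline $1$ with probability $1/k$. The relaxation gives each group a $1/k$ share of the slots and has value $k$. An actual controller can serve only one group in a slot, and the fullest group holds at most $\ln k+2$ packets on average. So the relaxation can exceed the centralized optimum by a factor of order $\sqrt n/\log n$.

In this paper we compare packet-level policies directly with the centralized optimum. We show that prices, single-packet dynamic programs and carrier sensing come within $\tau^2\,\mathrm{polylog}(n\tau)$ of it on every interference graph, and that the exponent of $\tau$ cannot be lowered.

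## II. Contributions and Past Works

The main results are stated in Section IV. Theorem 1 gives the upper bounds. Theorem 2 gives the lower bound, which shows that both exponents in $\tau^2\log^2 n$ are optimal for reliable networks.

In Section V we replace the interference constraints by a quadratic penalty. In Section VI we find the response of a single packet to the prices generated by a given load. The main step is in Section VII, where we record one run of a centralized controller. We show that for *every* load of moderate size, either the packet-level response has a large value, or that load conflicts heavily with the recorded run. This holds even for loads chosen after seeing the run, because the prices they generate can be approximated from a small sample. The run has no conflicts with itself. In Section VIII we use this fact to combine the responses into a policy with few conflicts. Section IX proves the lower bound, using networks in which the packets avoid conflicts by agreeing on low-degree polynomials.

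Timely throughput was introduced for single-hop networks by Hou, Borkar and Kumar [4]. The packet-level decomposition is due to Singh and Kumar [2], and it is combined with CSMA in [1], [3]. The closest non-asymptotic result that we know is by Tsanikidis and Ghaderi [5]. With a number of channels logarithmic in the route length, they obtain a fraction of the optimum inversely proportional to the interference degree. They obtain near-optimality when the number of channels also grows with the fractional chromatic number. Both parameters can be of order $n$, and neither appears in our bounds. Their guarantees are better when these parameters are small. Jones and Modiano [6] give hard deadline guarantees for deterministic arrivals.

The case of one reliable hop and one slot is related to prophet inequalities. Göbel et al. [7] treat independent sets, with ratios that depend on the inductive independence number. Rubinstein [8] obtains polylogarithmic ratios for all downward-closed constraints, for a single decision maker who sees every earlier item. The example in Section I is of the type used in [9]. In our problem the packets do not see each other, and the benchmark reroutes all of them adaptively as transmissions fail.

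Several tools are borrowed. A union bound over short descriptions is used in [8] and in the container method of Kleitman and Winston [10]; see Blais and Seth [11] for its use on random samples. Lemma 4 is a form of Maurey's sampling argument, as in the margin bounds of [12], and Lemma 5 is a chaining argument. Section VIII uses Blackwell's approachability procedure [13]. The lower bound uses a recursive polynomial check in the style of [14], [15], a conflict graph in the style of [16], and the procedure of [10].

## III. System Description

*Network.* The network is a directed graph $(V,\mathcal E)$ with an arbitrary link interference graph. There are $K\ge1$ sub-channels. Link $\ell$ can carry an integer number $C_\ell\ge1$ of packets per slot on each of them. A *resource* is one of these $C_\ell$ places on one link and one sub-channel, so there are
$$n=K\sum_{\ell}C_\ell$$
resources. Two resources *conflict* if they are equal, or if they lie on the same sub-channel and their links interfere. In each slot, distinct packets must use non-conflicting resources.

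A transmission on $\ell$ succeeds with probability $p_\ell$, independently of everything else. The sender learns the outcome at the end of the slot. After a failure the packet stays where it was.

*Flows.* There are finitely many flows. Flow $f$ has a source, a different destination, and a deadline $\tau_f\le\tau$. A packet arriving in slot $t$ may be transmitted in slots $t,\dots,t+\tau_f-1$. The number of arrivals of $f$ in a slot is a finite sum of independent Bernoulli variables whose parameters do not change with time. Arrivals are independent across flows and slots. This includes the binomial arrivals used in the scaling of [1].

*Policies.* A *centralized* policy may use the entire history of the network.

Under a *packet-level* policy, in each slot each packet waits, is discarded, or requests one resource out of its current node. The choice depends only on its flow, its arrival slot, the clock, the outcomes of its own earlier requests, and random bits independent of the traffic. An *access rule* then grants a conflict-free subset of the requests.

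*Priority CSMA.* The upper bounds use private random bits and the following access rule. Each request carries a priority. Higher priorities receive earlier backoff times, and ties are broken by a continuous random backoff. A request is granted unless a conflicting request has already been granted. As in [1], sensing is ideal.

## IV. The Price of Decentralization

The *timely throughput* of flow $f$ is
$$\bar D_f=\liminf_{t\to\infty}\frac1t\,\mathbb E\big[\text{packets of } f \text{ delivered on time in slots } 1,\dots,t\big].$$
Throughout, $\Lambda=\ln(8n\tau)$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let a centralized policy attain timely throughputs $(\bar D_f)$ in a network as in Section III.*

*(i) Some packet-level policy with priority CSMA gives every flow $f$ a timely throughput of at least $\bar D_f/(C_0\tau^2\Lambda^7)$.*

*(ii) If all $p_\ell=1$, some packet-level policy with priority CSMA has total timely throughput at least $\sum_f\bar D_f/(C_0\tau^2\Lambda^2)$.*

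**Theorem 2.** *For every $\eta>0$ there is a constant $C_\eta$ such that the following holds for all integers $\tau\ge2$ and $n\ge\tau^{C_\eta}$. There is a network with at most $n$ reliable unit-rate links, one channel, Bernoulli arrivals and deadlines at most $\tau$, in which some centralized policy has total timely throughput at least $(\tau\ln n)^{2-\eta}$ times that of every packet-level policy. This holds even if the packets share random bits and the access rule sees the entire network.*

## V. Relaxing the Interference Constraints

### A. One frame

We first consider only the packets that arrive in slots $1,\dots,\tau$. They all leave the network by the end of slot $T=2\tau-1$. There is a finite set $\mathcal A$ of *potential packets*, one for each Bernoulli variable. Packet $a$ is present with probability $q_a$, and has the weight $\beta_a\ge0$ of its flow. Let $\beta_{\max}$ be the largest weight.

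A *cell* is a resource in a given slot. There are $N=nT$ cells. Write $c\sim c'$ if the two cells are in the same slot and their resources conflict. In particular, $c\sim c$.

A *reference policy* is a centralized policy for the frame that is also told at the start which packets are present. Fix one, and call it $\pi$. Let $\hat W$ be the weight that it delivers, and let $\hat L$ be the number of packets that it transmits at least once. Put $W=\mathbb E\hat W$ and $L=\mathbb E\hat L$, and assume $W>0$. Define
$$m_i=2^i\,\frac{W}{4L},\qquad i=0,1,2,\dots$$
Let $J$ be the least positive integer with $m_J\ge\min(\beta_{\max},W)$. Let $I$ be the least integer with $I\ge J$ and $m_I\ge\beta_{\max}$. The priorities, also called *levels*, are $0,\dots,I$. Since $L\le N$, we have $J=O(\Lambda)$. Note also that
$$m_J<\beta_{\max}\ \Longrightarrow\ m_J\ge W. \tag{1}$$
Finally, set
$$\delta=\frac1{1200\,\tau},\qquad \varepsilon=\frac{\delta}{2160\,\tau\Lambda^2J^3},\qquad v_0=\frac W{1200}. \tag{2}$$

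### B. Loads and plans

A *load* is an array $x(c,i)\ge0$ indexed by cells and levels. Its *mass* and the *conflict* between two loads are
$$|x|=\sum_{c,i}x(c,i)\,m_i,\qquad \langle x,y\rangle=\sum_{c\sim c'}\sum_{i,i'}x(c,i)\,y(c',i')\min(m_i,m_{i'}).$$
The form $\langle\cdot,\cdot\rangle$ is symmetric and bilinear. It need not be positive semidefinite.

A *plan* is a packet-level policy with private randomness, run as if every request were granted. Its *value* is the expected weight that it delivers. A load $x$ *covers* the plan if, for every $(c,i)$:

1. the expected number of requests for cell $c$ at level $i$ is at most $x(c,i)$;
2. the expected weight eventually delivered by the packets making these requests is at most $m_i\,x(c,i)$.

Plans can be mixed by letting each packet choose one of them independently. They can be thinned by admitting each packet with a fixed probability. Values and covering loads are linear under both operations.

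**Lemma 1.** *Let a plan of value $v$ be covered by $x$. Run it with priority CSMA, and discard any packet whose request is refused. Then the expected delivered weight is at least $v-\langle x,x\rangle$.*

*Proof.* Sample in advance the trajectory of each packet under the plan. These trajectories are independent, and each actual trajectory is an initial part of the planned one. A planned delivery is lost only if, for one of its planned requests $(c,i)$, another packet plans a request $(c',i')$ with $c'\sim c$ and $i'\ge i$. By independence, the expected loss is at most
$$\sum_{c,i}m_i\,x(c,i)\sum_{c'\sim c,\ i'\ge i}x(c',i')\le\langle x,x\rangle.\qquad\blacksquare$$

It therefore suffices to find a plan with a large value and a small conflict with itself.

## VI. Scheduling under Prices

### A. The single-packet dynamic program

The *state* $s$ of a present packet consists of its identity, its node and the current slot. Let $s_a$ be the initial state of packet $a$. A state is *terminal* if the packet has been delivered on time or has expired. For a non-terminal state $s$, let $s^-$ be the next state after waiting or failing. For a cell $c$ available in $s$, let $s^c$ be the next state after a success on $c$, and let $p_c$ be the reliability of its link.

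A *price table* is an array $\lambda(c,i)>0$. For $0\le j\le J$, define $U_j(s)=\max(\beta_a,m_j)$ if $s$ is a delivered state of $a$, and $U_j(s)=m_j$ if $s$ is expired. For other states, define
$$
\begin{aligned}
u_j(s,c)&=p_c\,U_j(s^c)+(1-p_c)\,U_j(s^-),\\
U_j(s)&=\max\Big\{U_j(s^-),\ \max_{c,i}\big[\min(m_i,u_j(s,c))-\lambda(c,i)\big]\Big\}.
\end{aligned}\tag{3}
$$
This is the dynamic program of [1], [2] with two changes. A request at level $i$ can protect a value of at most $m_i$, and every packet has a salvage value $m_j$. Put
$$X_j=U_j-m_j\ge0,\qquad R(\lambda)=\sum_a q_a\,X_0(s_a).$$
The policy will use only $U_0$. The other functions are needed in the analysis.

**Lemma 2.** *The function $U_j$ is at most $\max(\beta_{\max},m_j)$, is nonincreasing in the prices, and depends only on the prices at levels $i>j$. For $j<J$,*
$$X_{j+1}\le X_j\le X_{j+1}+m_j. \tag{4}$$

*Proof.* The first two claims follow by backward induction. A level $i\le j$ contributes less than $m_j\le U_j(s^-)$ in (3), so it can be omitted.

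Inequality (4) says that $U_j\le U_{j+1}\le U_j+m_j$. This holds at terminal states. It propagates backward, because the right side of (3) is monotone in the next values, and rises by at most $m_j$ when they do. $\blacksquare$

### B. The response to a load

A load $y$ generates the prices
$$\lambda_y(c,i)=\delta m_i+\varepsilon\sum_{c'\sim c}\sum_{i'}y(c',i')\min(m_i,m_{i'}). \tag{5}$$
These are nondecreasing in $i$, and a load $x$ costs $\delta|x|+\varepsilon\langle x,y\rangle$ in total. Let $\mathcal Y$ be the set of loads of mass at most $\tau W$.

**Lemma 3.** *For each $y\in\mathcal Y$ there is a plan of value $v\ge R(\lambda_y)$, covered by a load $x$ with*
$$|x|\le 4v/\delta,\qquad \varepsilon\langle x,y\rangle\le5Jv.$$

*Proof.* Use the prices $\lambda=\lambda_y$, and write $U=U_0$ and $X=X_0$.

*The plan.* In a state with $U(s)=U(s^-)$, the packet waits. Call the other non-terminal states *active*. In an active state, take a maximizer $(c,i)$ in (3) with the least $i$. Put $u=u_0(s,c)$ and $w=\min(m_i,u)$, so that
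$$U(s)=w-\lambda(c,i)>m_0.$$
Then $i\ge1$. Since prices are nondecreasing in the level, minimality gives $u>m_{i-1}$, and hence $m_i\le2w$.

The packet requests $(c,i)$ with probability $U(s)/u$, and is otherwise discarded. The discard probability $\kappa(s)$ satisfies
$$\kappa(s)=1-U(s)/u\ \ge\ \lambda(c,i)/w\ \ge\ \delta. \tag{6}$$

*Its value.* Starting from $s$, let $Y(s)$ be the expected delivered weight, and let $H(s)$ be the probability of being discarded. We claim that
$$X(s)+m_0H(s)\le Y(s)\le U(s). \tag{7}$$
This holds at terminal states and is preserved by waiting. At an active state, let $\bar H$ be the mean of $H$ after the transmission. By induction, $Y(s)\le (U(s)/u)\,u=U(s)$, and
$$Y(s)\ge\frac{U(s)}u\,(u-m_0+m_0\bar H)=X(s)+m_0\big(\kappa(s)+(1-\kappa(s))\bar H\big).$$
This proves (7).

Let $\nu(s)$ be the probability that state $s$ is visited. All sums below are over active states. By (7),
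$$v\ge R(\lambda)+m_0\sum\nu\kappa. \tag{8}$$
Each packet lives for at most $\tau$ slots, so $\sum\nu X\le\sum\nu Y\le\tau v$. By (6) and (8), $m_0\sum\nu\le v/\delta$. Hence
$$\sum\nu U\le2v/\delta. \tag{9}$$

*The load.* Let each active state add $\nu U/w$ to the entry $x(c,i)$ that it uses. Its request has probability $\nu U/u\le\nu U/w$. The weight delivered through it is $\nu Y\le\nu U\le m_i\,\nu U/w$. So $x$ covers the plan. Also $|x|\le2\sum\nu U\le4v/\delta$.

*The conflict.* By (5),
$$\varepsilon\langle x,y\rangle=\sum\nu U\,\frac{\lambda(c,i)-\delta m_i}{w}.$$
If $U(s)>m_J$, then $m_J\ge W$ by (1), and so $\lambda(c,i)-\delta m_i\le\varepsilon\tau W\le\delta w$. By (9), these states contribute at most $2v$.

By (6), any other state contributes at most $\nu\kappa U$. For such a state,
$$U\le2m_0+\sum_{j<J}m_j\mathbf 1\{X>m_j\}.$$
The first term contributes at most $2v$, by (8).

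A packet is discarded at most once. So $\sum\nu\kappa\mathbf 1\{X>m_j\}$ is at most the expected number of packets that ever visit a state with $X>m_j$. From its first such visit, a packet delivers expected weight greater than $m_j$, by (7). That expected number is therefore at most $v/m_j$. Altogether, $\varepsilon\langle x,y\rangle\le(J+4)v\le5Jv$. $\blacksquare$

## VII. What a Centralized Run Certifies

For a fixed price table, the dynamic program bounds what $\pi$ can earn in expectation. We need such a bound for all $y\in\mathcal Y$ at once, because $y$ will depend on the run of $\pi$.

### A. A small family of price tables

Put $\omega_i=\varepsilon\tau W/(\delta m_i)$.

**Lemma 4.** *For each level $i$ there is a set $\mathcal P_i$ of positive functions on the cells, with $\ln|\mathcal P_i|\le3\Lambda^2\omega_i$, and with $|\mathcal P_i|=1$ if $\omega_i\le1$, such that the following holds. For every $y\in\mathcal Y$, some table $\lambda$ in $\mathcal P=\prod_i\mathcal P_i$ satisfies $\lambda_y\le\lambda\le5\lambda_y$.*

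*Proof.* Fix $i$, and let $b(c')=(\varepsilon/\delta)\sum_{i'}y(c',i')\min(1,m_{i'}/m_i)$. Then $\sum_{c'} b(c')\le\omega_i$, and
$$\lambda_y(c,i)=\delta m_i(1+B_c),\qquad B_c=\sum_{c'\sim c}b(c').$$
If $\omega_i\le1$, the constant function $2\delta m_i$ suffices.

Otherwise, form a random multiset $S$ that contains each cell $c'$ an independent Poisson number of times, with mean $\Lambda b(c')$. Let $S_c$ count its elements that conflict with $c$. For a Poisson variable $Z$ of mean $\mu$, Markov's inequality applied to $e^{\pm Z}$ gives
$$\mathbb P(Z\ge2\mu+\Lambda)\le e^{-\Lambda},\qquad\mathbb P(Z\le\mu/2-\Lambda)\le e^{-\Lambda}.$$
Since $(2N+1)e^{-\Lambda}<1$, there is an $S$ with $|S|\le3\Lambda\omega_i$ such that, for all $c$,
$$B_c/2-1\le S_c/\Lambda\le2B_c+1.$$
The function $\delta m_i(3+2S_c/\Lambda)$ then lies between $\lambda_y(c,i)$ and $5\lambda_y(c,i)$.

Let $\mathcal P_i$ consist of these functions, over all multisets of size at most $3\Lambda\omega_i$. There are at most $(N+1)^{3\Lambda\omega_i}\le e^{3\Lambda^2\omega_i}$ of them. $\blacksquare$

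Since $\sum_{i>j}\omega_i\le\omega_j$, the tables in $\mathcal P$ have at most
$$\exp(3\Lambda^2\omega_j) \tag{10}$$
distinct restrictions to the levels above $j$. By (1), they all agree above level $J$.

### B. A bound that holds for all prices

For a set $Z$ of cells, let $\mathcal Z(Z)$ be the set of loads $z\in\mathcal Y$ that vanish outside $Z$ and satisfy $\sum_iz(c,i)\le1$ for all $c$. This set is convex. If no two distinct cells of $Z$ conflict, then
$$\langle z,z\rangle\le|z|\le\tau W\qquad\text{for all }z\in\mathcal Z(Z). \tag{11}$$

**Lemma 5.** *There is a run of $\pi$ whose set $Z$ of used cells has the following property. For every $y\in\mathcal Y$, at least one of these alternatives holds:*

*(A) $R(\lambda_y)\ge v_0$;*

*(B) $\varepsilon\langle z,y\rangle\ge v_0$ for some $z\in\mathcal Z(Z)$.*

Packets of high value are few, so their fluctuations can be controlled over only a few price tables. We will track such packets by functions $X_j$ with large $j$. By (10), these functions range over correspondingly few possibilities.

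*Proof.*

*Step 1: revealing the run gradually.* First reveal the random bits of $\pi$. Next reveal the presence of each packet in turn. Then, in each slot, perform one *decision step*, in which $\pi$ chooses its transmissions, and reveal their outcomes one at a time.

A Bernoulli variable of parameter $p$ is revealed by fair *tosses*. Each toss replaces $p$ by $p\pm\min(p,1-p)$, until $p\in\{0,1\}$. This produces the correct law, and each toss is the last with probability at least $1/2$.

While a variable of a packet is being revealed, extend $X_j$ linearly. It equals $pX_j(s_a)$ for a pending arrival, and $pX_j(s^c)+(1-p)X_j(s^-)$ for a pending transmission. It equals $0$ for an absent packet. Inequality (4) still holds. A toss changes $X_j$ by a symmetric increment and keeps it nonnegative, so it at most doubles $X_j$.

*Step 2: phases.* Fix $\lambda\in\mathcal P$. The *phase* of a packet is the largest $j\le J$ such that $X_j\ge Jm_j$ has held at some moment so far. It is $0$ if there is no such $j$. Each step is assigned to the phase in force just before it.

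By (4), the inequality $X_j\ge Jm_j$ implies the same inequality for every smaller index. Whether a packet is in phase $j$ is therefore determined by the histories of $X_j$ and, if $j<J$, of $X_{j+1}$. So it depends only on the prices above level $j$.

Put $\theta=1/J$. For $j<J$, put $\zeta_j=1/(6J^2m_j)$ and
$$h_j(X)=\zeta_j^{-1}\ln(1+\zeta_jX).$$
Put $h_J(X)=X$. Each $h_j$ is increasing and $1$-Lipschitz, and $h_j(X)\le X$.

Before a step in phase $j<J$, (4) gives $X_j\le(2J+1)m_j\le3Jm_j$. After a toss in that phase, $X_j\le6Jm_j$. At all these moments $\zeta_jX_j\le\theta$, and hence
$$X_j\le(1+\theta)\,h_j(X_j). \tag{12}$$

*Step 3: the tosses.* For $t\le T$, let *checkpoint* $t$ be the moment just after the decision step of slot $t$. Let checkpoint $T+1$ be the end of the run. Let $M_{a,j}(t)$ be the sum of the increments of $h_j(X_j)$ over the tosses of packet $a$ in phase $j$, up to checkpoint $t$. Put $M_j(t)=\sum_aM_{a,j}(t)$.

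For $j<J$, each toss in phase $j$ multiplies $\exp(\zeta_jM_j)$ by
$$\frac{1+\zeta_jX_j^{\rm after}}{1+\zeta_jX_j^{\rm before}},$$
which has conditional mean $1$. Hence $\mathbb E\exp(\zeta_jM_j(t))\le1$. The variable $M_j(t)$ depends only on the prices above level $j$. Jensen's inequality, (10) and (2) now give
$$\mathbb E\max_{\lambda\in\mathcal P}M_j(t)\le\frac{3\Lambda^2\omega_j}{\zeta_j}=\frac W{120J}.$$
The variable $M_J(t)$ is the same for all $\lambda\in\mathcal P$. It has mean zero, since the increments are bounded and the number of tosses has finite mean.

Let $\gamma=(1+\theta)^{-2}$. We conclude that
$$\Psi(t):=\sum_{j=0}^J\gamma^j\max_{\lambda\in\mathcal P}M_j(t)\qquad\text{satisfies}\qquad\mathbb E\Psi(t)\le\frac W{120}. \tag{13}$$

*Step 4: the decisions.* Waiting does not increase $X_j$. Suppose that $\pi$ sends a packet in phase $j$ and state $s$ on cell $c$. Let $u=u_j(s,c)$, and let $i$ be the least level with $m_i\ge u$. Such a level exists, and $m_i\le2u$. By (3), the decision increases $X_j$ by
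$$u-U_j(s)\le\lambda(c,i).$$
Call $\lambda(c,i)$ the *charge* for this decision, and set $z_0(c,i)=1$. All other entries of the load $z_0$ are zero. Let $P=\sum_{c,i} z_0(c,i)\lambda(c,i)$ be the total charge.

*Step 5: one packet.* Fix a packet $a$ and a checkpoint $t$, and let $k$ be the phase of the packet there. For $j\le k$, let $S_j$ be the value of $X_j$ on entering phase $j$. Let $S'_j$ be its value on leaving that phase, or at the checkpoint if $j=k$. A skipped phase is entered and left at the same moment. Let $P_{a,j}$ be the charge to the packet in phase $j$ up to the checkpoint. We have $S_0=q_aX_0(s_a)$ and $S_{j+1}\le S_j'$. We also have $S_j\ge Jm_j$ for $j\ge1$.

We claim that
$$S_j'\le(1+\theta)\big(S_j+M_{a,j}(t)+P_{a,j}\big). \tag{14}$$
At any moment of phase $j$, the value $h_j(X_j)$ is at most $S_j$ plus the toss increments and charges of that phase so far. This proves (14) if $j=J$ or if the phase contains no step. If its last step is a toss, apply (12) after that toss. If its last step is a decision, apply (12) just before it, and then add the charge of that decision, if any.

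Multiply (14) by $\gamma^j/(1+\theta)=(1+\theta)\gamma^{j+1}$ and sum over $j\le k$. This gives
$$\frac{\gamma^k}{1+\theta}S_k'+\theta\sum_{j=1}^k\gamma^jS_j\le S_0+\sum_{j\le k}\gamma^j\big(M_{a,j}(t)+P_{a,j}\big).$$
Now $\gamma^k/(1+\theta)\ge1/(2e^2)>1/15$, and $\theta S_k\ge m_k$ if $k\ge1$. Write $V_a(t)=S_k'+m_k$, so that $V_a(t)\ge m_0$. The left side above is at least $(V_a(t)-m_0)/15$. Summing over the packets,
$$\sum_a\big(V_a(t)-m_0\big)\le15\big(R(\lambda)+P+\Psi(t)\big). \tag{15}$$

*Step 6: the whole run.* A delivered packet has $V_a(T+1)\ge\beta_a$. A packet sent in slot $t$ has $V_a(t)\ge u\ge m_i/2$, in the notation of Step 4, because $U_j$ is nondecreasing in $j$. At most $\hat L$ packets are delivered, and at most $\hat L$ are sent in any one slot. Writing $\bar\Psi=\frac1T\sum_{t\le T}\Psi(t)$, we obtain from (15)
$$\hat W\le m_0\hat L+15\big(R(\lambda)+P+\Psi(T+1)\big),\qquad\frac{|z_0|}{2T}\le m_0\hat L+15\big(R(\lambda)+P+\bar\Psi\big).$$
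Define
$$\Xi=\hat W-2m_0\hat L-15\big(\Psi(T+1)+\bar\Psi\big).$$
This variable does not depend on $\lambda$. By (13), $\mathbb E\,\Xi\ge W/4$. In every run, and for every $\lambda\in\mathcal P$,
$$\Xi+\frac{|z_0|}{4\tau}\le30\big(R(\lambda)+P\big).$$

Given $y\in\mathcal Y$, choose $\lambda$ by Lemma 4. Then $R(\lambda)\le R(\lambda_y)$ and $P\le5\delta|z_0|+5\varepsilon\langle z_0,y\rangle$. Since $150\delta=1/(8\tau)$,
$$\Xi+\frac{|z_0|}{8\tau}\le30R(\lambda_y)+150\,\varepsilon\langle z_0,y\rangle. \tag{16}$$

Fix any run with $\Xi\ge W/5$. If (A) fails for $y$, then $30R(\lambda_y)<W/40$, and (16) gives
$$\varepsilon\langle z_0,y\rangle\ge\frac{W+|z_0|/\tau}{1200}.$$
The load $z=z_0\cdot\tau W/(\tau W+|z_0|)$ then lies in $\mathcal Z(Z)$ and satisfies (B). $\blacksquare$

## VIII. Construction of the Policy

We now combine the responses of Section VI, using the run supplied by Lemma 5.

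**Theorem 3.** *For every reference policy with $W>0$, some packet-level policy with priority CSMA delivers expected weight $\Omega\big(W/(\tau^2\Lambda^2J^5)\big)$ in the frame. The implied constant is absolute.*

*Proof.* Take $Z$ from Lemma 5. To each $y\in\mathcal Y$ we associate an affine function $g$ on $\mathcal Y$ with $g(y)\le0$.

- If (A) holds, thin the plan of Lemma 3 to value $v_0$. Its covering load $x$ has $|x|\le4v_0/\delta=4\tau W$. Put $g(y')=\varepsilon\langle x,y'\rangle-5Jv_0$.
- Otherwise take $z$ from (B), and put $g(y')=v_0-\varepsilon\langle z,y'\rangle$.

The set $\mathcal Y$ is a simplex with $d=N(I+1)+1$ vertices. They are the zero load and the loads with a single nonzero entry $y(c,i)=\tau W/m_i$. Identify $g$ with the vector of its values at the vertices. For a vertex $e$ and any load $x$, we have $\langle x,e\rangle\le\tau W|x|/m_0=4\tau L|x|$. By (2), each entry of $g$ therefore has absolute value at most $(L+5J)v_0$.

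Proceed in rounds. Let $Q$ be the sum of the vectors $g$ obtained so far, and let $Q^+$ be its positive part. Choose as $y$ the average of the vertices with weights proportional to $Q^+$, or $y=0$ if $Q^+=0$. The new vector $g$ satisfies $Q^+\cdot g\le0$, so
$$\|(Q+g)^+\|_2^2\le\|Q^++g\|_2^2\le\|Q^+\|_2^2+d(L+5J)^2v_0^2.$$
After $r=\lceil4d(L+5J)^2\rceil$ rounds, the average of the functions $g$ is at most $v_0/2$ at every vertex. Hence it is at most $v_0/2$ on all of $\mathcal Y$.

Let $\alpha$ be the fraction of rounds of type (A). Let $\bar x$ be the sum of their loads divided by $r$. Let $\bar z$ be the sum of the loads of the other rounds divided by $r$. Then $\bar x$ covers a mixed plan of value $\bar v=\alpha v_0$, and $|\bar x|\le 4\tau W$. Also $\bar z\in\mathcal Z(Z)$. We have shown that
$$\varepsilon\langle\bar x,y\rangle-\varepsilon\langle\bar z,y\rangle\le\big((5J+1)\alpha-\tfrac12\big)v_0\qquad\text{for all }y\in\mathcal Y.$$
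Taking $y=0$ gives $\alpha\ge1/(12J)$. By homogeneity, every load $y$ satisfies
$$\varepsilon\langle\bar x,y\rangle\le\varepsilon\langle\bar z,y\rangle+6J\bar v\,\frac{|y|}{\tau W}. \tag{17}$$
In words, the plan causes little more interference than the recorded run, at any cell and any level.

Apply (17) first with $y=\bar x$ and then with $y=\bar z$. By symmetry and (11),
$$\varepsilon\langle\bar x,\bar x\rangle\le\varepsilon\langle\bar z,\bar x\rangle+24J\bar v\le\varepsilon\langle\bar z,\bar z\rangle+30J\bar v\le31J\bar v.$$
The last step uses $\varepsilon\tau W\le v_0/12\le J\bar v$.

Finally, thin the plan by $\sigma=\varepsilon/(62J)$. By Lemma 1, the expected delivered weight is at least
$$\sigma\bar v-\sigma^2\langle\bar x,\bar x\rangle\ge\frac{\sigma\bar v}2\ge\frac{\varepsilon v_0}{1488\,J^2}.$$
Substituting (2) completes the proof. $\blacksquare$

*Proof of Theorem 1.* For flow weights $\beta\ge0$, let $\mathrm{OPT}(\beta)$ be the largest value of $W$ over reference policies. Consider the packets that arrive in a window of $\tau$ consecutive slots. A reference policy can imitate their treatment by the given centralized policy, by privately simulating all other traffic. Therefore
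$$\tau\sum_f\beta_f\bar D_f\le\mathrm{OPT}(\beta). \tag{18}$$
Conversely, a policy for one frame can be run once every $2\tau$ slots, discarding the arrivals in the second half of each period.

For (ii), take unit weights. With reliable links, an optimal reference policy knows at the start which packets it will deliver, and need not transmit any others. Then $L=W$, so $J\le2$. Theorem 3 and (18) give the claim.

For (i), let $\mathcal D$ be the set of vectors of expected deliveries per frame attained by packet-level policies with priority CSMA. Since $J=O(\Lambda)$, Theorem 3 and (18) give a number $\rho=O(\tau^2\Lambda^7)$ such that
$$\sup_{D\in\mathcal D}\ \beta\cdot D\ge\beta\cdot\tau\bar D/\rho\qquad\text{for all }\beta\ge0.$$
By the separating hyperplane theorem, some point of the closed convex hull of $\mathcal D$ dominates $\tau\bar D/\rho$. So some finite rational convex combination of points of $\mathcal D$ dominates $\tau\bar D/(2\rho)$. Cycle through the corresponding policies according to the clock. Every flow $f$ then receives at least $\bar D_f/(4\rho)$. $\blacksquare$

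**Remark 1 (Unreliable links with a good delivery ratio).** For unit weights, $J\le\lceil\log_2(4L/W)\rceil$. The loss in Theorem 3 is thus $O(\tau^2\Lambda^2)$ whenever the reference policy delivers, in expectation, a constant fraction of the packets that it transmits. This does not require reliable links.

**Remark 2 (Obtaining the policy).** The proof of Theorem 3 uses only $W$, $L$ and the set $Z$. Each of its polynomially many rounds solves the dynamic programs (3) and at most one linear program over $\mathcal Z(Z)$. During operation, a packet draws the index of a round at its source, and thereafter consults a table.

A suitable $Z$ can be found by simulating $\pi$. If a single packet can earn $W$ on its own, there is nothing to do. Otherwise (16) with $y=0$ gives $\Xi\le30|\mathcal A|W$. Together with $\mathbb E\,\Xi\ge W/4$, this gives $\mathbb P(\Xi\ge W/5)\ge1/(600|\mathcal A|)$. If both (A) and (B) fail in some round, we draw a new run.

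The construction thus converts a given centralized controller. It does not find a good one. That problem contains maximum independent set, which is NP-hard to approximate within $n^{1-\eta}$ [17].

## IX. A Nearly Matching Lower Bound

We now prove Theorem 2. The notation of this section is independent of Sections V–VIII.

Fix $0<\eta<1/3$. Let $h\ge1+9/\eta$ and $b\ge(4h^2)^{1/\eta}$ be powers of two, and let $\mathbb F$ be the field with $b$ elements. Let $d$ be a large integer, and put $M=b^d$. Implied constants may depend on $\eta$.

### A. Words that a route can check

A *word* is a function $w:\mathbb F^d\to\mathbb F$. We define recursively when $w$ *evaluates to $v$ at* $r\in\mathbb F^d$. A word in no variables evaluates to its only symbol. Otherwise, we require a polynomial $g$ of degree less than $b/2$ such that $g(r_1)=v$ and, for each $t\in\mathbb F$, the subword $w(t,\cdot)$ evaluates to $g(t)$ at $(r_2,\dots,r_d)$.

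**Lemma 6.**

*(a) The table of a polynomial $P$ of degree less than $b/2$ in each variable evaluates to $P(r)$ at $r$.*

*(b) Two words that evaluate to different values at $r$ differ in at least $M/2^d$ positions.*

*(c) For fixed $r$ and $v$, the words that evaluate to $v$ at $r$ are recognized by a deterministic automaton that reads them in lexicographic order and has at most $M^b$ states at each position.*

*Proof.* Part (a) follows by induction on $d$.

For (b), the two polynomials $g$ are distinct, so they differ at more than $b/2$ points. Apply induction to the corresponding subwords.

For (c), at each of the $d$ depths store the values of the completed subwords of the current word. When all $b$ values are known, check the degree, pass the value at the relevant coordinate of $r$ upward, and erase them. Between symbols, at most $d(b-1)$ field elements are stored. $\blacksquare$

### B. The network

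*Anchors and tracks.* Fix $H\subset\mathbb F$ with $|H|=b/(2h)$. The *anchors* are the points $(r,r')\in H^d\times H^d$. Their number $\mu$ satisfies $M^{2-\eta}\le\mu\le M^2$.

A *track* through $(r,r')$ is a tuple $\phi=(\phi_1,\dots,\phi_d)$ of univariate polynomials of degree less than $h$, with $\phi_j(r_j)=r_j'$. Its point at position $t\in\mathbb F^d$ is
$$\phi[t]=\big(t_1,\dots,t_d,\phi_1(t_1),\dots,\phi_d(t_d)\big)\in\mathbb F^{2d}.$$

We choose $M^2$ tracks through each anchor so that
$$\text{any two of the chosen tracks share at most }M^{2\eta}\text{ points.} \tag{19}$$
To see that this is possible, choose them independently and uniformly. Two tracks have the same $j$th polynomial with probability at most $b^{1-h}$, independently over $j$. So they have at least $\eta d$ equal polynomials with probability at most $2^dM^{-\eta(h-1)}\le M^{-8}$. There are fewer than $M^8/2$ pairs, so some choice avoids this event for every pair. Any two tracks then share at most $h^db^{\eta d}\le M^{2\eta}$ points.

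*Flows and routes.* There is one flow for each chosen track $\phi$ and each *label* $\sigma\in\mathbb F^{2d}$. Thus each track has $M^2$ flows, each anchor has $M^4$, and there are $F\le M^6$ flows in all. In each slot, each flow receives a packet with probability $M^{-4}$.

A *route* of the flow $(\phi,\sigma)$ with anchor $(r,r')$ is a sequence of words $w_1,\dots,w_{2d}$ such that $w_k$ evaluates to $\sigma_k$ at $r$. The route *writes* the symbol $w_k(t)$ at the *site* $(k,\phi[t])$. There are $2dM^2$ sites. Two routes *clash* if they write different symbols at the same site.

*Links.* Order the $2dM$ positions $(k,t)$ lexicographically. Divide them into $\lfloor\tau/2\rfloor$ consecutive, possibly empty, blocks of at most $B$ positions each, where $B$ is chosen below.

Each flow has its own layered graph. Its nodes at the block boundaries are the states of the automaton that checks its routes, obtained from Lemma 6(c). For each state and each choice of the symbols of the next block, add a path of two links to the resulting state. Keep only the parts of the graph that lead to acceptance, and merge the accepting states into the destination. The source-destination paths then correspond exactly to the routes.

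The first link of each two-link path interferes with nothing. Two second links interfere exactly when they write different symbols at a common site. This can happen only within the same block. All links are reliable, and the deadline is the path length $2\lfloor\tau/2\rfloor$. The total number of links is at most
$$\tau M^{b+6}b^{B}. \tag{20}$$

A packet that is delivered on time must move in every slot. So packets that arrive in different slots and are on time never interfere. Packets that arrive in the same slot can all be delivered exactly when they follow pairwise non-clashing routes.

### C. A centralized policy

**Lemma 7.** *Some centralized policy has total timely throughput at least $\mu/2$.*

*Proof.* In each slot, each anchor has at least one arrival with probability at least $1-1/e$. Select one packet at each such anchor.

By interpolation on $H^{2d}$, there are polynomials $P_1,\dots,P_{2d}$ in $2d$ variables, of degree less than $|H|$ in each, whose values at each of these anchors form the label of the selected packet. Give a selected packet with track $\phi$ the words $w_k(t)=P_k(\phi[t])$.

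These words have degree at most $(|H|-1)h<b/2$ in each variable. By Lemma 6(a), they form a route. Every selected route that visits the site $(k,x)$ writes $P_k(x)$ there, so no two of them clash. $\blacksquare$

### D. Packet-level policies

Put $\Delta=64\,d\,4^dM^{2\eta}$, so that $\Delta\le64\,d\,M^{3\eta}$.

**Lemma 8.** *Assign a route to each flow in any manner. Then every set $S$ of at least $2M^4$ flows contains a flow that clashes with at least $|S|/\Delta$ members of $S$.*

*Proof.* There are at most $M^4$ tracks. So $S$ contains $p\ge|S|/4\ge M^4/2$ disjoint *couples*, each consisting of two flows on the same track.

The two labels in a couple differ in some coordinate $k$. By Lemma 6(b), the $i$th couple has a set $A_i$ of exactly $M/2^d$ sites, all with the same $k$, at which its two routes write different symbols. Any route that visits a site of $A_i$ clashes with at least one member of the couple.

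By the Cauchy–Schwarz inequality over the sites,
$$\sum_{i,i'}|A_i\cap A_{i'}|\ge\frac{(pM/2^d)^2}{2dM^2}=\frac{p^2}{2d\,4^d}.$$
The terms in which both couples are on the same track contribute at most $pM^3\le2p^2/M$. This is at most half of the right side, because $M\ge32^d\ge8d\,4^d$. By (19), every other term is at most $M^{2\eta}$.

Hence at least $p^2/(4d\,4^dM^{2\eta})\ge|S|^2/\Delta$ ordered pairs of distinct couples have $A_i\cap A_{i'}\ne\emptyset$. Each of them yields a different ordered pair of clashing flows. $\blacksquare$

**Lemma 9.** *Under any access rule, every packet-level policy has total timely throughput $O(d^3M^{3\eta})$.*

*Proof.* Fix an arrival slot, and condition on the random bits of the packets. A delivered packet has had all its requests granted, and all its transmissions have succeeded. Its route is therefore determined by its flow. If the behaviour of a flow would never lead to a delivery, assign it an arbitrary route. It suffices to bound the expected size of the largest clash-free set of flows that have an arrival.

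Let $\mathcal I$ be a clash-free set. Start with $S$ equal to the set of all flows. While $|S|\ge2M^4$, take the flow of $S$ with the most clashes in $S$, breaking ties in a fixed order. If it belongs to $\mathcal I$, record it, and delete it and all flows that clash with it. Otherwise delete only that flow.

Let $\Phi$ be the set of recorded flows. The procedure can be replayed from $\Phi$, so the final set is a function $S(\Phi)$. Moreover, $\mathcal I\subset\Phi\cup S(\Phi)$. By Lemma 8, each recorded flow removes at least a $1/\Delta$ fraction of $S$. So $|\Phi|\le k_0:=1+\Delta\ln F$, and there are at most $(F+1)^{k_0}$ possible sets $\Phi$.

For a fixed $\Phi$, the number $N_\Phi$ of arrivals in $S(\Phi)$ is binomial with mean less than $2$. Thus $\mathbb E\,e^{N_\Phi}\le e^4$. By Jensen's inequality, the expected size of the largest clash-free set of arrivals is at most
$$k_0+\mathbb E\max_\Phi N_\Phi\le k_0+4+k_0\ln(F+1)=O(d^3M^{3\eta}).\qquad\blacksquare$$

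*Proof of Theorem 2.* Given $\tau$ and $n$, put $B=\lfloor\frac12\log_bn\rfloor$. Let $d$ be the largest integer with $2d\,b^d\le B\lfloor\tau/2\rfloor$. If $n\ge\tau^{C_\eta}$ and $C_\eta$ is large, then $d$ is large, and
$$\Omega\!\left(\frac{\tau\ln n}{\ln(\tau\ln n)}\right)\le M\le\tau\ln n.$$
By (20), the network has at most $(\tau\ln n)^{b+7}\sqrt n\le n$ links.

By Lemmas 7 and 9, the ratio of the timely throughputs is $\Omega(M^{2-4\eta}/d^3)$. This is at least $(\tau\ln n)^{2-5\eta}$ when $C_\eta$ is large. Replacing $\eta$ by $\eta/5$ completes the proof. $\blacksquare$

**Remark 3 (Scope).** These results concern worst-case orders of growth. The constants are large and have not been optimized. The interference graphs of Theorem 2 are algebraic rather than geometric, and that theorem does not cover policies in which nodes exchange messages to choose routes. For unreliable links, or for the full vector of timely throughputs, we have located the optimal exponent of $\log n$ only between $2$ and $7$.
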